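\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}

\title{Spaced Repetition at Capacity:\\ Teaching a Forgetful Learner through Narrow Review Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teaching a forgetful learner requires dividing time between new items and reviews of old ones. In the model of Novikoff, Kleinberg and Strogatz, the $k$-th review of each item must come between $a_k$ and $b_k$ steps after its previous presentation. They asked how these windows determine the fastest rate at which items can be introduced and then kept forever. Schedules were known only for particular families of wide windows. We show that the rate is a renewal function that depends on $(b_k)$ alone. No schedule beats it asymptotically, and it can be approached arbitrarily closely whenever $b_k-a_k\to\infty$, however slowly. It is attained up to a universal constant whenever $b_k\to\infty$ and $b_k-a_k\ge2$, and already for $b_k-a_k\ge1$ if $(b_k)$ is strictly increasing. For example, the windows $[k,k]$ are known to admit only one item. We prove that $[k,k+1]$ admits $n$ items in $\Theta(n^2)$ steps, and that the optimal leading constant is $\pi^2/8$ once the windows widen without bound at a sublinear rate.
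\end{abstract}

\section{Introduction}\label{sec:intro}

Every item taught to a forgetful learner commits the teacher to future work. A review that comes too late finds the item forgotten, while one that comes too early does little to strengthen it \citep{cepeda}. Each well-timed review lets the next one wait longer. This pattern underlies the schedulers of language-learning software \citep{settles}, and it has been used to choose the examples replayed to a neural network \citep{amiri}. It raises a basic question in machine teaching: how fast can new material be introduced if nothing old may be lost?

\citet{nks} made the question precise. The teacher presents at most one item per time slot, and the $k$-th review of each item must follow its previous presentation by between $a_k$ and $b_k$ slots. A schedule that does this for infinitely many items achieves \emph{infinite perfect learning}. Its speed is measured by the slot $t_n$ in which the $n$-th item is introduced.

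Their paper is the closest to ours. It proves that $t_n$ is always superlinear, and it gives a recursive schedule with $t_n=\Theta(n\log n)$ for the windows $[2^k,(k+1)2^{k-1}]$, together with faster variants for other windows. It also gives a flashcard schedule for $[k,k^2]$, whose introduction times grow quadratically \citep{lewisli}, and a schedule for learners with $a_k\equiv1$. On the negative side, it shows that the windows $[k,k]$ admit no schedule. The authors ask for a general theory relating the windows to the fastest possible rate.

There are two obstacles to such a theory. First, the items already introduced consume a share of the slots, and we must find the introduction rate that keeps this share below one. Second, a small share does not prevent collisions, as the windows $[k,k]$ show. Every item has infinitely many reviews, and if the windows are narrow, moving one review far requires moving many of its neighbors. We overcome the first obstacle with a renewal equation. For the second we shift reviews by slowly varying random amounts and fix these shifts one scale at a time, a method that goes back to the packet-routing work of \citet{lmr}. Further literature is reviewed in Appendix~\ref{app:related}.

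We make three contributions.
\begin{enumerate}
\item We associate a renewal function $U$ with the deadlines $(b_k)$ and show that it limits the number of items any schedule can introduce.
\item We show that this limit is asymptotically exact for every learner with $b_k-a_k\to\infty$. No regularity beyond monotonicity of $(b_k)$ is needed. This gives the optimal leading constant of $t_n$ for polynomial and exponential deadlines.
\item We show that windows of three slots achieve the limit up to a universal constant. Two slots suffice when the deadlines strictly increase, and this cannot be reduced to one.
\end{enumerate}

Section~\ref{sec:model} sets up the model and states the upper bound. Sections~\ref{sec:wide} and~\ref{sec:narrow} treat widening and narrow windows. Section~\ref{sec:plan} presents the construction behind both, and Section~\ref{sec:discussion} discusses consequences and limitations. The proofs are in the appendix.

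\section{Model and Preliminaries}\label{sec:model}

\paragraph{The learner.} A learner is a pair of sequences of positive integers $a_k\le b_k$, $k\ge1$, with $(b_k)$ nondecreasing. We call $[a_k,b_k]$ the $k$-th \emph{window}, $b_k$ its \emph{deadline}, and $b_k-a_k$ its \emph{slack}.

\paragraph{The teacher.} A \emph{schedule} assigns a slot $x_{i,k}\in\{0,1,2,\dots\}$ to every item $i\ge1$ and every \emph{level} $k\ge0$. We call the pair $(i,k)$ a \emph{presentation}. Level $0$ is the item's introduction. Distinct presentations must receive distinct slots, and the \emph{gaps} must satisfy
\[
a_k\le x_{i,k}-x_{i,k-1}\le b_k\qquad\text{for all }i,k\ge1 .
\]
Slots may be left idle.

\paragraph{The teacher's problem.} Let $n(t)=\#\{i:x_{i,0}\le t\}$ and $t_n=\min\{t:n(t)\ge n\}$. The teacher wants a single schedule for which $n(t)$ is as large as possible at all large times.

\paragraph{The renewal function.} Put $B_k=b_1+\dots+b_k$ and $B_0=0$. An item that is always reviewed at its deadline uses slots at the rate
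\[
r(x)=1/b_{k+1}\qquad\text{at ages }x\in[B_k,B_{k+1}).
\]
Set $r(x)=0$ for $x<0$ and $R(x)=\int_{-\infty}^xr$, so that $R(B_k)=k$.

Suppose that $b_k\to\infty$. Let $\xi_1,\xi_2,\dots$ be independent with $\Pr(\xi_j>x)=b_1r(x)$ for $x\ge0$. Define a measure $u$ and its distribution function $U$ by
\[
u(\cdot)=b_1\sum_{j\ge0}\Pr(\xi_1+\dots+\xi_j\in\cdot\,),\qquad U(t)=u([0,t]).
\]
Conditioning on the last partial sum that is at most $t$ gives
\begin{equation}\label{eq:renewal}
\int r(t-s)\,u(ds)=1\qquad\text{for all }t\ge0 .
\end{equation}
Thus $u$ is the introduction rate that would keep the teacher exactly busy if items and reviews were divisible.

\paragraph{A first result: a ceiling on the rate.}

\begin{proposition}\label{prop:upper}
If $(b_k)$ is bounded, no schedule exists. Otherwise $t/R(t)\le U(t)\le 2t/R(t)$ for all $t>0$, and every schedule satisfies
\[
n(t)\le 2U(t)\quad\text{for all integers }t\ge1,\qquad\qquad \liminf_{t\to\infty}\frac{n(t)}{U(t)}\le1 .
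\]
\end{proposition}

From now on we assume $b_k\to\infty$. Then $R(t)\to\infty$, $R(t)=o(t)$ and $U(t)\to\infty$.

\section{The Optimal Rate with Widening Windows}\label{sec:wide}

\subsection{General Deadlines}

\begin{theorem}\label{thm:wide}
For every $\varepsilon\in(0,1)$ there is $W=O(\varepsilon^{-6})$, independent of the learner, with the following property. If $b_k-a_k\to\infty$, or if $b_k-a_k\ge W$ for all $k$, then some schedule satisfies
\[
n(t)\ge(1-\varepsilon)\,U\big((1-\varepsilon)t\big)\qquad\text{for all sufficiently large }t .
\]
\end{theorem}

\paragraph{Interpreting the rate.} By Proposition~\ref{prop:upper}, no schedule has $n(t)\ge(1+\varepsilon)U(t)$ for all large $t$. So $U$ is the optimal rate, up to an arbitrarily small rescaling of the two axes. The lower limits $a_k$ do not appear in $U$. Once the slack tends to infinity, forbidding early reviews therefore costs nothing to first order.

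\subsection{Polynomial and Exponential Deadlines}

\begin{corollary}\label{cor:constants}
Let $b_k-a_k\to\infty$. The infimum of $\limsup_n t_n/\tau_n$ over all schedules equals $1$ in each of the following cases.
\begin{enumerate}
\item[(1)] $b_k\sim\gamma k^\alpha$ with $\alpha,\gamma>0$, and
\[
\tau_n=\Big(\frac{\alpha+1}{\gamma}\Big)^{1/\alpha}\Big(\frac{\pi\beta(1-\beta)}{\sin\pi\beta}\,n\Big)^{1+1/\alpha},\qquad\text{where }\beta=\frac1{\alpha+1}.
\]
\item[(2)] $\ln b_k\sim k\ln\gamma$ with $\gamma>1$, and $\tau_n=n\log_\gamma n$.
\end{enumerate}
\end{corollary}

Table~\ref{tab:rates} lists examples. For the windows $[k,k^2]$, the optimal schedule improves on the flashcard schedule by a factor of order $\sqrt n$.

\begin{table}[h]
\centering
\caption{Optimal introduction time $t_n$. Leading constants are in the sense of Corollary~\ref{cor:constants}. The $\Theta(\cdot)$ entries in the last column follow from Proposition~\ref{prop:upper} and Theorem~\ref{thm:narrow}.}
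\label{tab:rates}
\begin{tabular}{lll}
\toprule
Windows & Earlier schedule & Optimum\\
\midrule
$[k,\,k+1]$ & & $\Theta(n^2)$\\
$[k,\,k+\lceil\ln k\rceil]$ & & $(\pi^2/8)\,n^2$\\
$[k,\,k^2]$ & $\Theta(n^2)$ & $\approx1.25\,n^{3/2}$\\
$[2^k,\,2^k+1]$ & & $\Theta(n\log n)$\\
$[2^k,\,(k+1)2^{k-1}]$ & $\Theta(n\log n)$ & $n\log_2n$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Optimal Rate with Narrow Windows}\label{sec:narrow}

\subsection{Without Slack}

For $a_k=b_k=k$, two items cannot coexist \citep{nks}. If they are introduced $d$ slots apart, then level $d$ of the first and level $d-1$ of the second fall in the same slot. Yet $U(t)$ has order $\sqrt t$ for this learner, so some slack is needed for $U$ to describe the rate.

\subsection{With One or Two Slots of Slack}

\begin{theorem}\label{thm:narrow}
There is a universal constant $c_*>0$ with the following property. Suppose that either
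\begin{enumerate}
\item[(1)] $b_k-a_k\ge2$ for all $k$, or
\item[(2)] $b_k-a_k\ge1$ for all $k$ and $(b_k)$ is strictly increasing.
\end{enumerate}
Then some schedule satisfies $n(t)\ge c_*U(t)$ for all sufficiently large $t$.
\end{theorem}

\paragraph{When teaching is possible.} For windows of at least three slots, infinite perfect learning is possible exactly when the deadlines are unbounded, and the optimal $n(t)$ has order $t/R(t)$. For strictly increasing deadlines, the same rate is reached with a choice between just two adjacent slots at each review.

\section{Balanced Plans}\label{sec:plan}

Both theorems start from a \emph{plan}, which gives real-valued target times to the presentations from some level $m$ onward. The gaps of a plan are almost rigid, and no short interval contains too many of its points.

\begin{proposition}\label{prop:plan}
There are universal constants $q_0$ and $M_0$ such that the following holds. Let $F\ge q\ge q_0$ be integers, and let $\rho\in(0,1]$ satisfy $\rho F\ge q^5\ln F$. Let $w\in[0,2F]$ and $\Lambda>0$, and let $m\ge1$ satisfy $b_m\ge2qF$. Put $c_k=b_{m+k}-w$ and $C_k=c_1+\dots+c_k$, with $C_0=0$. Then there are reals $p_{i,k}=z_{i,k}+C_k$, for $i\ge1$ and $k\ge0$, such that:
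\begin{enumerate}
\item[(P1)] $|z_{i,k+1}-z_{i,k}|\le1/F$ for all $i,k$;
\item[(P2)] $z_{1,k}\ge\Lambda$ and $z_{i+1,l}\ge z_{i,k}+\Lambda$ for all $i,k,l$;
\item[(P3)] every interval of length $F-2$ contains $p_{i,k}$ for at most $(1+M_0/q)\rho F$ pairs $(i,k)$;
\item[(P4)] $\#\{i:p_{i,0}\le t\}\ge\rho\,U((1-1/q)t)-M$ for all $t$, where $M$ does not depend on $t$.
\end{enumerate}
\end{proposition}

\paragraph{Building the plan.} We smooth $\rho u$ and cut the time axis into cells of unit mass, one for each item. The offset $z_{i,k}$ wanders slowly inside cell $i$. It is a sum of independent random layers whose amplitudes grow geometrically. We fix the layers from the largest down, using the local lemma to keep conditional expectations under control.

When the deadlines grow very slowly, one item can contribute many points to an interval, so the number of points need not concentrate. We therefore subtract from each point a unit of mass spread over the gap that follows it. The remainder contributes at most one per item to any interval, and the subtracted mass is bounded deterministically by \eqref{eq:renewal}.

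\paragraph{From plans to schedules.} With wide windows we take $\rho$ close to one and move each point to a nearby free slot. With narrow windows we take $\rho$ small and perturb the plan once more, so that collisions involve only isolated pairs of items. Each collision is then resolved by moving one presentation by one slot.

\section{Discussion}\label{sec:discussion}

\paragraph{Forgetting curves.} Suppose that an item presented $k$ times is recalled after a delay $\Delta$ with probability $e^{-\Delta/h_k}$. Requiring this probability to lie in $[p,p']$ at each review, where $p<p'$, gives widening windows with $b_k\sim h_k\ln(1/p)$. Assume that each window contains a positive integer. For the linear strength $h_k=k/\theta$ of \citet{reddy}, the optimal time is $\pi^2\theta n^2/(8\ln(1/p))$. For exponential strength $h_k\propto\gamma^k$, as in half-life regression \citep{settles}, it is $n\log_\gamma n$. In the second case the recall target does not affect the leading term.

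\paragraph{Limitations.} Our theorems leave out two kinds of learners whose slack does not tend to infinity: those with some windows of one slot, and those with windows of two slots and repeated deadlines. We do not determine the optimal constant for a fixed slack, and our $c_*$ is very small. The proofs establish existence through compactness, and the time at which the bounds start to hold depends on the learner. Finally, the model treats every well-timed review as successful. If a failed review lowers an item's level, the teacher must schedule online, which our construction does not do.

\section*{Impact Statement}

This work concerns an idealized model of memory. Its rates can serve as benchmarks for review schedulers, but they are not empirical claims about human learners.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Teaching forgetful learners.} \citet{reddy} model the Leitner flashcard system as a network of queues and optimize its throughput under an approximation. Their items leave after finitely many levels, whereas ours need reviews forever. \citet{tabibian} derive review intensities by stochastic control. \citet{hunziker} give guarantees for a greedy teacher with a fixed set of concepts and a finite horizon. These works allow recall to fail, and they do not impose hard windows on an unbounded set of items.

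\paragraph{Recurrent scheduling.} In pinwheel scheduling \citep{holte}, each of finitely many tasks must recur within a fixed deadline. \citet{kawamura} proved that a total density of at most $5/6$ suffices. In our problem the deadlines change with each occurrence, the gaps are also bounded below, and new tasks keep arriving.

\paragraph{Techniques.} \citet{lmr} introduced the refinement of random delays over decreasing scales by repeated use of the local lemma. Proposition~\ref{prop:plan} adapts that idea to infinitely many infinite tasks, while losing only a $1+O(1/q)$ factor in density and changing each gap by at most $1/F$. The estimate $t/R\le U\le2t/R$ is a classical renewal inequality \citep{erickson}. We include its short proof.

\section{Preliminary: Renewal Estimates and the Local Lemma}\label{app:prelim}

We use the following form of the local lemma of \citet{el}. It follows from the general form \citep[Lemma 5.1.1]{alonspencer} by giving each event a weight equal to twice its probability.

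\begin{lemma}\label{lem:lll}
Consider finitely many events, each determined by a subset of a family of independent variables. Suppose that for each event, its own probability and the probabilities of the events sharing a variable with it sum to at most $1/4$. Then with positive probability no event occurs.
\end{lemma}

Throughout the appendix, $O(\cdot)$ hides universal constants and $*$ denotes convolution.

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $t\ge1$ be an integer. An item introduced in slot $s$ has a presentation before slot $t$ for every $k\ge0$ with $s+B_k<t$. There are at least $R(t-s)$ such $k$. Since there are only $t$ slots before $t$,
\begin{equation}\label{eq:count}
\int_0^t r(t-s)\,n(s)\,ds=\sum_iR(t-x_{i,0})\le t .
\end{equation}
Applying this at $2t$ gives $n(t)R(t)\le2t$. If $b_k\le b$ for all $k$, then $R(t)\ge t/b$. Hence $n(t)\le2b$ for all $t$, and no schedule exists.

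Now let $b_k\to\infty$. Integrating \eqref{eq:renewal} gives, for all real $t>0$,
\begin{equation}\label{eq:integrated}
\int_0^tr(t-s)\,U(s)\,ds=\int R(t-s)\,u(ds)=t .
\end{equation}
Thus $t\le R(t)U(t)$, and the same identity at $2t$ gives $R(t)U(t)\le2t$. It follows that $n(t)\le2t/R(t)\le2U(t)$.

Finally, suppose that $n(s)\ge(1+\varepsilon)U(s)$ for all $s\ge s_0$. Since $r\le1$, \eqref{eq:count} and \eqref{eq:integrated} give $t\ge(1+\varepsilon)(t-s_0U(s_0))$. This fails for large $t$. \qed

\section{Proof of Proposition~\ref{prop:plan}}\label{app:plan}

Let $r_c(x)=1/c_{k+1}$ on $[C_k,C_{k+1})$, and $r_c(x)=0$ for $x<0$. We have $c_k\ge(1-1/q)b_{m+k}\ge qF$. Also, $0\le x<C_{k+1}$ implies $x<B_{m+k+1}$, and hence $r(x)\ge1/b_{m+k+1}$. Therefore
\begin{equation}\label{eq:rc}
r_c\le(1+2/q)\,r\qquad\text{and}\qquad r_c\le1/F .
\end{equation}
The hypotheses give $1/F\le\rho/q$, so any error $O(1/F)$ is also $O(\rho/q)$.

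\subsection{Choosing the Cells}

Let $s_1$ be a large number, to be fixed below. Define
\[
v(x)=\rho\int_{[s_1,\infty)}\frac qs\,\mathbf 1\{s\le x<s+s/q\}\,u(ds),\qquad f=r_c*v .
\]
Then
\begin{equation}\label{eq:mass}
\int_0^tv\ \ge\ \rho\,U((1-1/q)t)-\rho\,U(s_1).
\end{equation}
For $i\ge1$, let $s_{i+1}$ be the least point with $\int_0^{s_{i+1}}v=i$. \emph{Cell} $i$ is $[s_i,s_{i+1})$, and $G_i$ is its length. Let $\hat v$ equal $1/G_i$ on cell $i$ and vanish before $s_1$. Thus $\hat v$ is the average of $v$ on each cell.

\begin{claim}\label{cl:cells}
The following hold.
\begin{enumerate}
\item[(a)] $f(t)\le(1+O(1/q))\rho$ for all $t$.
\item[(b)] If $\nu_i$ is a probability measure on cell $i$ for each $i$, then $\big|\sum_i\int r_c(t-z)\,\nu_i(dz)-f(t)\big|\le2/F$ for all $t$.
\item[(c)] If $s_1$ is large enough, then $s_1\ge\Lambda$, every $G_i\ge q\max\{F,\Lambda\}$, and $\sum_{k\ge0}\hat v(t-C_k)\le f(t)+3/F$ for all $t$.
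\end{enumerate}
\end{claim}

\begin{proof}
(a) The value $(r*v)(t)$ is $\rho$ times the $u$-integral, over $s\in[s_1,t]$, of the average of $y\mapsto r(t-s-y)$ on $[0,s/q]$. We compare this with the average on $[0,t/q]$. If $s<t-t/q$, the function is nondecreasing on $[0,t/q]$, so the first average is at most the second. Otherwise the first is at most $t/s\le q/(q-1)$ times the second. By \eqref{eq:renewal}, the $u$-integral of the second average is at most one. Now apply \eqref{eq:rc}.

(b) The function $z\mapsto r_c(t-z)$ takes values in $[0,1/F]$, and its superlevel sets are intervals. The measures $\sum_i\nu_i$ and $v(z)\,dz$ both give unit mass to each cell, so they differ by at most $2$ on any interval. Integrate over the superlevel sets.

(c) Only $s\in[x/2,x]$ contributes to $v(x)$. Only $s\in[x/2,2x]$ contributes to the total variation of $v$ on $[x,2x]$. Since $U(x)\le2x/R(x)$ and $v$ vanishes before $s_1$,
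\begin{equation}\label{eq:var}
\sup v\le\frac{4q}{R(s_1)},\qquad \operatorname{Var}(v;[x,2x])\le\frac{16q}{\max\{R(x),R(s_1)\}} .
\end{equation}
As $G_i\ge1/\sup v$, all cells are as long as required when $s_1$ is large.

The last assertion is trivial for $t<0$. Fix $t\ge0$, and let $K$ be the largest index with $C_K\le t$. Write
\[
\sum_k\hat v(t-C_k)-(r_c*\hat v)(t)=\sum_{k=0}^K\Big(\hat v(t-C_k)-\frac1{c_{k+1}}\int_{C_k}^{C_{k+1}}\hat v(t-x)\,dx\Big).
\]
The terms with $k\ge K-1$ sum to at most $2\sup v$. If $K\ge2$, put $\lambda=t-C_{K-1}\ge c_K$. The other terms then sum to at most
\[
\operatorname{Var}(\hat v;[\lambda,t])\le\operatorname{Var}(v;[\lambda,t])+2\sup v .
\]
For this inequality, write $1/G_i=\int_0^1v(s_i+\theta G_i)\,d\theta$ for the cells inside $[\lambda,t]$, and bound the jumps at the two boundary cells by $\sup v$.

For $x\in[\lambda,t]$ we have $x-\lambda\le C_{K-1}$, and $r_c\ge1/\lambda$ on $[0,C_K)$. So \eqref{eq:rc} gives $R(x)\ge(x/\lambda-1)/2$. Cover $[\lambda,t]$ by the intervals $[2^e\lambda,2^{e+1}\lambda]$ with $2^e\lambda\le t$. By \eqref{eq:var},
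\[
\operatorname{Var}(v;[\lambda,t])\le\sum_{e\ge0}\frac{16q}{\max\{(2^e-1)/2,\ R(s_1)\}} .
\]
This bound does not depend on $t$, and it tends to zero as $s_1\to\infty$. Hence $\sum_k\hat v(t-C_k)\le(r_c*\hat v)(t)+1/F$ for large $s_1$. Part (b), with each $\nu_i$ uniform, completes the proof.
\end{proof}

Fix $s_1$ as in Claim~\ref{cl:cells}(c).

\subsection{A Random Plan}

\paragraph{Layers.} Put $A_d=Fq^d$ for $d\ge0$, and define $D_i\ge1$ by $A_{D_i}\le G_i<A_{D_i+1}$. Item $i$ has layers $d=1,\dots,D_i$. Layer $d$ has amplitude $\alpha_{i,d}=A_d$ if $d<D_i$, and $\alpha_{i,D_i}=(1-3/q)G_i$.

Each layer of each item has its own \emph{knots} $\Theta_0,\Theta_1,\dots$. All knots are independent and uniform on $\mathbb R/\mathbb Z$. For $k=(e+\theta)A_{d+1}^2$ with $e$ an integer and $\theta\in[0,1)$, set
\[
Z_{i,d}(k)=2\alpha_{i,d}\cdot\operatorname{dist}\big(\Theta_e+\theta\{\Theta_{e+1}-\Theta_e\},\ \mathbb Z\big),
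\]
where $\{\cdot\}$ is the fractional part. Since $\{\Theta_{e+1}-\Theta_e\}$ is independent of $\Theta_e$, the variable $Z_{i,d}(k)$ is uniform on $[0,\alpha_{i,d}]$ for every $k$. It depends on two knots, and $|Z_{i,d}(k+1)-Z_{i,d}(k)|\le2/A_{d+1}$.

Define $z_{i,k}=s_i+\sum_dZ_{i,d}(k)$ and $p_{i,k}=z_{i,k}+C_k$. The layers below $D_i$ have total amplitude at most $2G_i/q$, so
\[
s_i\le z_{i,k}\le s_{i+1}-G_i/q .
\]
Every choice of knots therefore satisfies (P1), (P2) and, by \eqref{eq:mass}, (P4). It remains to obtain (P3).

\paragraph{The expected load.} The law of $z_{i,k}$ does not depend on $k$. It has a density on cell $i$ that is bounded by $1/\alpha_{i,D_i}$. Let $g$ be the sum of these densities over $i$, so that $g\le\hat v/(1-3/q)$. By Claim~\ref{cl:cells}, the expected density of the points $p_{i,k}$ satisfies
\begin{equation}\label{eq:load}
\ell(t):=\sum_kg(t-C_k)\le f(t)+O(\rho/q).
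\end{equation}

\paragraph{The compensated count.} Define
\[
S(t)=\sum_{i,k}\frac{\mathbf 1\{0\le t-p_{i,k}<c_{k+1}-1\}}{c_{k+1}-1}.
\]
By (P1), each item has at most one nonzero term, and that term is at most $(1+2/F)\,r_c(t-z_{i,k})$. Claim~\ref{cl:cells}(b) with point masses gives
\begin{equation}\label{eq:Supper}
S(t)\le f(t)+O(1/F)\qquad\text{for every choice of knots.}
\end{equation}
In the other direction, the intervals $[C_k,C_{k+1}-1)$ miss only the unit interval before each $C_{k+1}$. Hence
\begin{equation}\label{eq:Slower}
\E S(t)\ge(r_c*g)(t)-\frac1F\int_t^{t+1}\ell\ \ge\ f(t)-O(1/F).
\end{equation}
For an integer $t$, let $N_t$ be the number of pairs $(i,k)$ with $p_{i,k}\in(t,t+F]$, and put $X_t=N_t-\int_t^{t+F}S$. Then \eqref{eq:load}--\eqref{eq:Slower} and Claim~\ref{cl:cells}(a) give
\begin{equation}\label{eq:X}
\E X_t\le O(\rho F/q),\qquad N_t\le X_t+(1+O(1/q))\rho F\quad\text{always.}
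\end{equation}
Let $\phi_k(x)=\max\{0,\,1-x/(c_{k+1}-1)\}$ for $x\ge0$, and $\phi_k(x)=0$ for $x<0$. Then
\begin{equation}\label{eq:saw}
X_t=\sum_{i,k}\big(\phi_k(t+F-p_{i,k})-\phi_k(t-p_{i,k})\big).
\end{equation}

\subsection{Fixing the Layers}

Fix a horizon $T$, and choose $I$ with $s_{I+1}>T+F$. We fix the layers of the items $i\le I$ in decreasing order of $d$. Write $\E_d$ for the expectation once their layers above $d$ have been fixed. We maintain the invariant
\begin{equation}\label{eq:inv}
\E_dX_t\le\E X_t+2^{-d}\rho F/q\qquad\text{for all integers }t\le T+A_{d+2}.
\end{equation}
It holds for $d=\max_{i\le I}D_i$, when nothing has been fixed.

\begin{claim}\label{cl:step}
If \eqref{eq:inv} holds for some $d\ge1$, then layer $d$ can be fixed so that it holds for $d-1$.
\end{claim}

\begin{proof}
Write $A=A_{d+1}$, and call item $i$ \emph{active} if $i\le I$ and $D_i\ge d$. Fix an integer $t\le T+A$. We may assume $t\ge-F$, since otherwise $X_t=0$. For an active item, let $Y_i$ be the expectation of its terms in \eqref{eq:saw} given its layers $d$ and above. The $Y_i$ are independent functions of the knots of layer $d$, and
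\[
\E_{d-1}X_t-\E_dX_t=\sum_{i\text{ active}}(Y_i-\E_dY_i).
\]

\emph{Each $Y_i$ is small.} Let $\bar p_{i,k}=s_i+C_k+\sum_{d'>d}Z_{i,d'}(k)$, and put
\[
\Psi(x)=\sum_k\phi_k\big(x-\bar p_{i,k}-Z_{i,d}(k)\big).
\]
The summands have disjoint supports, so $0\le\Psi\le1$. The sum of the layers below $d$ has the same law for every $k$. By linearity of expectation, $Y_i=\E[\Psi(t+F-\zeta)-\Psi(t-\zeta)]$ for a single variable $\zeta$ with that law.

If $d\ge2$, then $\zeta$ has an independent summand that is uniform on $[0,A_{d-1}]$. Averaging over it leaves $1/A_{d-1}$ times the difference of two integrals of $\Psi$ over intervals of length $F$. Hence
\[
|Y_i|\le F/A_{d-1}.
\]
This also holds for $d=1$, because $A_0=F$.

\emph{Few terms vary.} For an active item, $p_{i,k}$ always lies in $[\bar p_{i,k},\bar p_{i,k}+A]$. Say that $(i,k)$ is \emph{exposed} to $t$ if $\bar p_{i,k}$ or $\bar p_{i,k}+c_{k+1}-1$ lies in $[t-A,t+F]$. If it is not exposed, then $t-p_{i,k}$ and $t+F-p_{i,k}$ stay in one linear piece of $\phi_k$, so its term in \eqref{eq:saw} is constant.

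If it is exposed, then one of $p_{i,k}$ and $p_{i,k+1}$ is certain to lie in $(t-2A,t+2A]$. This interval is a union of $4A/F$ intervals $(t',t'+F]$ with $t'\le T+A_{d+2}$. For large $q_0$, each has $\E_dN_{t'}\le2\rho F$ by \eqref{eq:X} and \eqref{eq:inv}. So at most $16\rho A$ pairs are exposed to $t$.

\emph{Applying the local lemma.} Let $\mathcal B_t$ be the event $\E_{d-1}X_t-\E_dX_t>2^{-d}\rho F/q$. Hoeffding's inequality gives
\[
\Pr(\mathcal B_t)\le\exp\Big(-\frac{2(2^{-d}\rho F/q)^2}{16\rho A\,(2F/A_{d-1})^2}\Big)=\exp\Big(-\frac{\rho F\,(q/4)^d}{32\,q^5}\Big)\le F^{-(q/4)^d/32}.
\]
The event depends on at most $32A$ knots. Each knot affects at most $2A^2$ pairs $(i,k)$, and each pair is exposed to at most $6A$ integers. So $\mathcal B_t$ shares a knot with at most $384A^4\le384F^{4d+8}$ events. For large $q_0$, Lemma~\ref{lem:lll} applies for every $d\ge1$. Fixing layer $d$ so that no $\mathcal B_t$ occurs proves the claim.
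\end{proof}

At $d=0$ all items $i\le I$ are fixed, and they determine $X_t$ for $t\le T$. By \eqref{eq:X} and \eqref{eq:inv}, $N_t\le(1+M_0/q)\rho F$ for all integers $t\le T$, where $M_0$ is universal.

Now let $T\to\infty$. Each $z_{i,k}$ lies in a fixed compact interval, so all of them converge along a subsequence. The limit satisfies (P1), (P2) and (P4). It also satisfies the bound on the number of points in every open interval $(t,t+F)$ with $t\in\mathbb Z$. Every interval of length $F-2$ lies in one of these, which gives (P3). \qed

\section{The Optimal Rate with Widening Windows}\label{app:wide}

\subsection{Proof of Theorem~\ref{thm:wide}}

\paragraph{Parameters.} Choose an integer $q=O(1/\varepsilon)$ with $q\ge\max\{q_0,100,1/\varepsilon\}$ such that $\rho:=1-(M_0+2)/q\ge1-\varepsilon/2$. Put $W=4q^6$.

Choose an integer $F\ge q^6$ with $R(F)+1\le F/q$, which is possible because $R(F)=o(F)$. If the slack is always at least $W$, take $F=q^6$, for which $R(F)\le1$. In both cases $\rho F\ge q^5\ln F$, and there is an $m$ with $b_m\ge2qF$ and $b_k-a_k\ge4F$ for all $k>m$. Apply Proposition~\ref{prop:plan} with $w=2F$ and $\Lambda=B_m+2F$.

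\paragraph{The schedule.} For $k\le m$, set $x_{i,k}=\lceil p_{i,0}\rceil-B_m+B_k$. These slots are nonnegative and distinct by (P2), and their gaps equal the deadlines.

Partition the line into frames $(e(F-2),(e+1)(F-2)]$, $e\in\mathbb Z$. A frame contains the slots just assigned for at most one item, and at most $R(F)+1\le F/q$ of them. By (P3), it contains at most $(1-2/q)F$ points of the plan. The total is at most $F-2$, the number of slots in the frame. So for all $k\ge1$ we can give the presentations $(i,m+k)$ distinct free slots, each in the frame that contains $p_{i,k}$.

Each presentation at level $m$ or above is within $F-2$ of its planned time. By (P1), the gap ending at a level $k>m$ is therefore within $2F$ of $b_k-2F$, so it lies in $[a_k,b_k]$. Finally, $x_{i,0}\le p_{i,0}$, and (P4) gives $n(t)\ge\rho\,U((1-1/q)t)-M$. Since $U(t)\to\infty$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:constants}}

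We use Karamata's Tauberian theorem \citep[Theorem 1.7.1]{bgt}. Let $G$ be the distribution function of a measure on $[0,\infty)$ with Laplace transform $\hat G$. Let $\beta\ge0$, and let $h$ be slowly varying. Then $G(t)\sim t^\beta h(t)$ as $t\to\infty$ if and only if $\hat G(z)\sim\Gamma(1+\beta)z^{-\beta}h(1/z)$ as $z\downarrow0$.

Equation \eqref{eq:renewal} gives $\hat R(z)\hat U(z)=1/z$. So if $R$ is regularly varying with index $\beta\in[0,1)$, then
\[
U(t)\sim\frac{t}{\Gamma(1+\beta)\Gamma(2-\beta)R(t)} .
\]
In case (1), $R(t)\sim((\alpha+1)t/\gamma)^\beta$ and $\Gamma(1+\beta)\Gamma(2-\beta)=\pi\beta(1-\beta)/\sin\pi\beta$. In case (2), $R(t)\sim\log_\gamma t$ and $\beta=0$. In both cases $U$ is regularly varying with positive index, and $U(\tau_n)\sim n$.

Theorem~\ref{thm:wide} now makes $\limsup t_n/\tau_n$ at most any given number above one. A schedule with $\limsup t_n/\tau_n<1$ would have $\liminf n(t)/U(t)>1$, contrary to Proposition~\ref{prop:upper}. \qed

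\section{Proof of Theorem~\ref{thm:narrow}}\label{app:narrow}

\subsection{Perturbing the Plan}

Fix a universal integer $q\ge\max\{q_0,100\}$, and let $F$ be a sufficiently large universal integer. Put
\[
\rho=\frac{q^5\ln F}F,\qquad L=(1+M_0/q)\rho F=O(\ln F),\qquad \sigma=F^{-1/4}.
\]
Let $m$ be the least index with $b_m\ge2qF$. Call a presentation \emph{mature} if its level is at least $m$, and \emph{early} otherwise. Let $w_0=1$ in case (1) and $w_0=1/2$ in case (2). Apply Proposition~\ref{prop:plan} with $w=w_0-\sigma$ and $\Lambda=B_m+2F$.

Give each item two more random layers. Each is the linear interpolation, in $k\ge0$, of independent knots.
\begin{itemize}
\item The \emph{coarse} layer has knots uniform on $[0,F/4]$, placed every $\lceil F/\sigma\rceil$ levels.
\item The \emph{fine} layer has knots uniform on $[0,1/100]$, placed every $H=\lceil1/(20\sigma)\rceil$ levels.
\end{itemize}
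Let $y_{i,m+k}$ be $p_{i,k}$ plus the values of both layers at $k$. Their slopes are at most $\sigma/4$ and $\sigma/5$. Together with (P1), this gives, for $k>m$,
\begin{equation}\label{eq:ygap}
y_{i,k}-y_{i,k-1}=b_k-w_0+\eta_{i,k},\qquad0\le\eta_{i,k}\le3\sigma/2 .
\end{equation}
In case (2), define $y_{i,k}$ for $k<m$ by imposing \eqref{eq:ygap} with $\eta_{i,k}=0$ for $1\le k\le m$. In case (1), we ignore early presentations until the last step.

If $j<i$, we call $j$ the \emph{older} item and $i$ the \emph{younger}. By (P2),
\begin{equation}\label{eq:order}
y_{i,k}\ge y_{j,k}+B_m+F\qquad\text{whenever }j<i .
\end{equation}
In particular, every presentation of $i$ comes at least $F$ after level $m$ of $j$.

Call two presentations \emph{near} if their $y$-values differ by less than $5$. A mature presentation is not near any other presentation of its own item. Early presentations of different items are not near each other. Call a mature presentation \emph{marked} if $\operatorname{dist}(y_{i,k},\frac12\mathbb Z)<2\sigma$. Call two presentations \emph{unrelated} if they belong to different items or their levels differ by at least $2H$.

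\begin{lemma}\label{lem:separate}
The knots can be chosen so that neither of the following occurs.
\begin{enumerate}
\item[(E1)] For three distinct items $i,j,j'$ and levels with $|k-k'|\le1$, the presentation $(i,k)$ is near a mature presentation of $j$, and $(i,k')$ is near a mature presentation of $j'$.
\item[(E2)] For two distinct items $i,j$, there are near pairs of mature presentations $\{(i,k),(j,l)\}$ and $\{(i,k'),(j,l')\}$, possibly equal, with $|l-l'|\le2$, whose union contains two unrelated marked presentations.
\end{enumerate}
\end{lemma}

\begin{proof}
Use one event for each choice of the presentations involved, and discard those that cannot occur. Two presentations can be near only if their positions, with all new knots set to zero, are within $F/4+6$. By (P3), a given presentation can be near at most $L$ mature ones. In case (2) it can also be near at most $O(\sqrt F)$ early ones, because these belong to a single item and $b_k\ge k$.

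At each level, the coarse layer has density at most $8/F$. Conditioning on item $i$ and on all fine layers shows that an event (E1) has probability $O(F^{-2})$. Each presentation is involved in $O(L\sqrt F)$ such events.

An event (E2) requires the difference of two independent coarse values to lie in a fixed interval of bounded length. This has probability $O(1/F)$. The fine layer has density at most $200$, and its values at unrelated presentations are independent. So, given the coarse layers, two unrelated presentations are both marked with probability $O(\sigma^2)$. An event (E2) thus has probability $O(\sigma^2/F)$. Each presentation is involved in $O(L)$ such events: it has at most $L$ possible partners, and then the other pair has $O(1)$ choices because mature gaps exceed $F$.

Each knot affects $O(F/\sigma)$ presentations. In case (2) this count includes the early ones, since $m\le2qF$. The events that depend on a given knot therefore have total probability
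\[
O(F/\sigma)\cdot O\big(LF^{-3/2}+L\sigma^2/F\big)=O(LF^{-1/4}).
\]
Each event depends on at most $16$ knots. For large $F$, Lemma~\ref{lem:lll} shows that every finite family of events can be avoided. The events are open subsets of a product of compact intervals, so all of them can be avoided at once.
\end{proof}

Fix such knots, and tentatively place each presentation in slot $\lfloor y_{i,k}\rfloor$. Excluding (E1) with $k=k'$ shows that
\begin{equation}\label{eq:triple}
\text{no three presentations of distinct items are pairwise near.}
\end{equation}
Indeed, at most one of the three is early, and we may take it as $(i,k)$. So at most two presentations share a slot. We call such a pair a \emph{collision}.

\begin{claim}\label{cl:move}
Suppose that in every collision we move exactly one presentation by one slot, and that the one left in place is mature. Then presentations of different items end in different slots.
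\end{claim}

\begin{proof}
Suppose that $P$ and $Q$ belong to different items and end in the same slot. At least one of them has moved, say $P$, away from a mature presentation $P'\ne Q$. The tentative slots of $P,P',Q$ differ by at most $2$, so the three are pairwise near. Since $P'$ is mature, they belong to three distinct items. This contradicts \eqref{eq:triple}.
\end{proof}

\subsection{Resolving Collisions in Case (1)}

By \eqref{eq:ygap}, each tentative gap is $b_k-1$ or $b_k$. It equals $b_k$ only if both of its endpoints are marked. Since (E2) does not occur, every collision contains an unmarked presentation. Move one such presentation from each collision one slot later. Gaps equal to $b_k$ do not change, and the others stay in $[b_k-2,b_k]$. By Claim~\ref{cl:move}, the mature presentations now occupy distinct slots.

Place the early presentations of each item backward from level $m$. Each step has three consecutive candidate slots, corresponding to the gaps $b_k-2$, $b_k-1$ and $b_k$. Mature presentations in all three would be pairwise near, so \eqref{eq:triple} leaves one of them free. Early presentations of different items cannot meet, by \eqref{eq:order}. This completes the schedule.

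\subsection{Resolving Collisions in Case (2)}

\paragraph{Flips.} Each tentative gap is \emph{short}, equal to $b_k-1$, or \emph{long}, equal to $b_k$. By \eqref{eq:ygap}, two consecutive gaps are never both short. Call a presentation \emph{stiff} if it lies between two long gaps.

Any other presentation can be \emph{flipped}: it can be moved by one slot so that each adjacent gap changes type. Flipping a set of presentations keeps all gaps legal, provided that the set contains no stiff presentation and no two consecutive presentations of one item. We will choose such a set with one member in each collision.

An early presentation is never stiff, since both adjacent values of $\eta$ vanish. If $(i,k)$ is stiff, its two long gaps force
\[
\tfrac12-\eta_{i,k+1}\le\{y_{i,k}\}<\tfrac12+\eta_{i,k},
\]
so it is marked.

Let $k<k'$ be successive stiff levels of one item. Between levels $k-1$ and $k'+1$, the long gaps outnumber the short ones by three. Rounding changes the total length by less than one, so the corresponding values of $\eta$ sum to more than $1/2$. Hence $k'-k>1/(3\sigma)-2\ge2H$. It follows that
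\begin{equation}\label{eq:stiff}
\text{any two distinct stiff presentations are marked and unrelated.}
\end{equation}

\paragraph{Ties.} If $(i,k)$ collides with $(j,l)$ and $j$ is older, then $l\ge k+1$ by \eqref{eq:order}. Suppose that $(i,k+1)$ also collides with a presentation $(j,l')$. We call these two collisions a \emph{tie}. Since $(b_k)$ is strictly increasing,
\[
b_{k+1}\ge\lfloor y_{i,k+1}\rfloor-\lfloor y_{i,k}\rfloor=\lfloor y_{j,l'}\rfloor-\lfloor y_{j,l}\rfloor\ge b_{l+1}-1\ge b_{k+2}-1\ge b_{k+1}.
\]
Equality holds throughout. So $l=k+1$, $l'=l+1$, and this gap of $j$ is short.

The next presentation $(j,l+2)$ cannot collide with item $i$. Its partner would have a level above $k+1$ and below $l+2=k+3$. That would be another tie, and $j$ would have two consecutive short gaps.

\paragraph{Collisions with an early presentation.} In such a collision, flip the early presentation $(i,k)$. Its partner is a mature presentation of an older item $j$. We check that the neighbors $(i,k\pm1)$ are in no collision.

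By \eqref{eq:order}, the partner of a neighbor would also be a mature presentation of an older item. Since (E1) does not occur, that item would be $j$, giving a tie. The first collision of the tie would involve $j$ at a level at most $m$, contrary to \eqref{eq:order}. So these flips conflict with no others.

\paragraph{Collisions between mature presentations.} Partition these collisions into \emph{chains}. A chain is a maximal sequence of them between the same two items, at consecutive levels of the older item.

Suppose that two such collisions contain consecutive presentations of one item. Since (E1) does not occur, they involve the same two items. They then lie in the same chain: by definition if that item is the older, and by the description of ties if it is the younger. We can therefore treat each chain separately.

A chain contains at most one tie, and a tie consists of its last two collisions. By \eqref{eq:stiff} and the absence of (E2), any three or fewer consecutive collisions of a chain contain at most one stiff presentation. Use the following rule.
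\begin{itemize}
\item In a collision outside the tie, flip the younger item's presentation unless it is stiff. In that case flip the older item's.
\item In the tie, flip the younger item in the first collision and the older item in the second. If this would flip a stiff presentation, make the opposite choice in both collisions.
\end{itemize}
No stiff presentation is flipped. Consecutive presentations of the younger item occur only in the tie, where just one of them is flipped. The older item is also flipped only once in the tie. Flipping it in any other two consecutive collisions would require two stiff presentations within three consecutive collisions, which is impossible.

So all gaps stay legal. In particular they are positive, and each item's own slots are distinct. Claim~\ref{cl:move} shows that the result is a schedule.

\subsection{The Rate}

In both cases all slots are nonnegative by (P2), and $x_{i,0}\le p_{i,0}+F$. By (P4), $n(t)\ge\rho\,U(t/2)-M$ for all large $t$. Proposition~\ref{prop:upper} gives $U(t/2)\ge t/(2R(t))\ge U(t)/4$. Since $U(t)\to\infty$, the theorem holds with the universal constant $c_*=\rho/5$. \qed

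\end{document}
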